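# How Many Novel Concepts Does It Take to Reveal a Grammar?

Claude

*Autonomous unpublished manuscript*

## Abstract

Dan, Bastani and Roth (2021) prove that a parser can absorb a novel concept, provided that it already contains an accurate grammar. We ask whether that grammar can instead be recovered from a black box that handles novel concepts perfectly. Here a novel concept is a fresh phrase of known type. The learner may query sentences containing up to $t$ of them, and receives a counterexample whenever it proposes a context-free grammar that is wrong on sentences of length $K$. We show that, for a fixed alphabet and $K$ a power of two, exact learning becomes polynomial at $t=\log_2K-\Theta(\log\log K)$. For $t\le\log_2K-10\log_2\log_2K$, every learner needs superpolynomially many queries or superpolynomially large grammars, with no complexity assumption. For $t\ge\log_2K-\log_2\log_2K$, a polynomial-time algorithm succeeds. We also show that with $t\le(1-\beta)\log_2K$, for fixed $\beta>0$, even approximate distribution-free prediction is as hard as learning CNF formulas with membership queries.

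## 1 Introduction

A speaker who is told that *dax* names an action can immediately judge sentences containing it. Abilities of this kind are often taken as evidence of an underlying system of symbolic rules (Fodor and Pylyshyn, 1988).

Dan et al. (2021) formalize one direction of this connection. If a parser stores an approximately correct table of context-free productions, then a novel production can be inserted into the table with a bounded increase in error. Their theorem takes the table as given. Their practical algorithm works with much less: a black-box parser, and utterances that each contain one novel phrase whose type is known or inferred.

A natural improvement would be to remove the assumption by learning the table. Novel phrases look like useful supervision for this purpose. A fresh phrase of type $A$ behaves exactly like the nonterminal $A$, so judgments about it expose intermediate steps of derivations.

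In this paper, we determine how much of this supervision is needed. One novel concept per sentence is far from enough, even if the learner chooses the sentences and every answer is correct. For sentences of length $K$, the required number is about $\log K$. All logarithms are base 2.

The main difficulty is the lower bound. The learner may place any nonterminal anywhere, and may propose grammars unrelated to the target. Our construction has two parts:

- **Hiding the productions:** We put secret tests at the leaves of a balanced tree. Unless an input is accepted for a public reason, a defect at one leaf forces defects at many others. With too few novel concepts, the learner cannot cover these leaves and isolate a test.
- **Defeating small grammars:** Until the learner finds the secret, its queries are answered according to a fixed language. We prove that this language has no small grammar, so an uninformative counterexample is always available.

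Our contributions are as follows:

- We prove an unconditional lower bound for exact learning with grammars as hypotheses. It is superpolynomial for $t\le\log K-10\log\log K$, and is $2^{\Omega(K^{1/3}/\log^2K)}$ for a single novel concept (Theorem 2).
- We give an algorithm, built from classical ideas, that matches this threshold up to $O(\log\log K)$ for fixed alphabets (Theorem 1).
- We show that, if CNF formulas are hard to learn with membership queries, the same leading term holds for approximate learning with arbitrary classifiers (Theorem 3).

**Example.** Suppose a candidate grammar wrongly accepts *walk run and jump twice*, by a derivation that begins

$$S\Rightarrow\mathrm{Act}\ \mathrm{Rest}\Rightarrow\textit{walk run}\ \mathrm{Rest}.$$

We introduce *dax* of type Act and *blick* of type Rest. If the black box accepts *dax blick* and rejects *walk run blick*, then the production $\mathrm{Act}\to\textit{walk run}$ is spurious. This diagnosis used two novel concepts at once. On a balanced parse tree, the same method uses $\log K$ of them. Our lower bound shows that no other method does substantially better.

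## 2 Related Work

**Learning grammars from queries.** Angluin (1987a,b) learns context-free grammars with short productions in polynomial time, given equivalence queries and the ability to ask whether a nonterminal derives a string. Sakakibara (1990) uses queries about unlabeled parse trees. Our queries ask only what the start symbol derives. Our algorithm combines Angluin's elimination of productions, related to the debugging method of Shapiro (1983), with the evaluation order of Sethi and Ullman (1970). Inserting a nonterminal is analogous to injecting a value into a circuit (Angluin et al., 2009).

**Hardness of grammar learning.** Angluin (1990) proves unconditional lower bounds for equivalence queries alone. Andreas (2012) also allows membership queries, in a setting where the learner identifies the parameters of a given grammar. Closest to our work, Angluin and Kharitonov (1995) prove under cryptographic assumptions that context-free languages cannot be predicted with membership queries. We borrow their device of accepting all inconsistent encodings, and the device of repeating an input from Pitt and Warmuth (1990). Answering according to a language outside the hypothesis class is the certificate method of Hellerstein et al. (1996). None of these lower bounds allows nonterminals in a query. Ours allows almost as many as any lower bound can.

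**Size of grammars.** Exchanging parts of parse trees is a standard way to bound grammar size (Filmus, 2011; Mengel and Vinall-Smeeth, 2024). We need to make consistent exchanges in all blocks of a sentence at once, where the number of blocks can far exceed their length. To do so, we combine a counting lemma of Kaibel and Weltge (2015) with the Lovász local lemma.

## 3 Learning a Grammar from Novel Concepts

This section defines the learning problem and gives the upper bound.

### 3.1 Problem Formulation

Following Dan et al. (2021), let $C^*=(V,\Sigma,R,S)$ be a context-free grammar and let $W=V\cup\Sigma$. Every production has the form $A\to BD$ with $B,D\in W$. We assume $|\Sigma|\ge2$, fix a length $K\ge2$, and write $L_K(C)=L(C)\cap\Sigma^K$. The learner knows $V,\Sigma,S$ and $K$, but not $R$. A *grammar-based model* is an indicator function $\phi$ on productions, defining a grammar $C_\phi$ over the same symbols.

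A *novel concept of type $A$* is a new production $A\to c_Ac'_A$, where $c_A,c'_A$ are fresh terminals. We use two terminals only to keep productions binary. A sentence containing such phrases belongs to the augmented language exactly when writing $A$ for each $c_Ac'_A$ gives a sentential form of the original grammar. We therefore identify the phrase with $A$.

The learner has two kinds of queries:

- **$t$-concept query:** Given $w\in W^*$ with at most $t$ occurrences of nonterminals, the teacher returns $\mathbb 1(S\Rightarrow^*w)$ for $C^*$.
- **Equivalence query:** Given a grammar $H$ with binary productions and any set of nonterminals, the teacher says "yes" if $L_K(H)=L_K(C^*)$. Otherwise, it returns a sentence in the symmetric difference.

The learner *succeeds* when it receives "yes".

### 3.2 Overall Algorithm

Let $1\le t\le\log K$ and $s=\lfloor K/2^t\rfloor$. A *candidate* is a rule $A\to XY$ in which each of $X,Y$ is a nonterminal or a nonempty terminal string of length at most $s$. If both are terminal strings, we require $|XY|>s$. The learner starts with all candidates and repeats the following steps.

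1. Submit the current grammar, in binary form, as an equivalence query. Stop on "yes".
2. Parse the counterexample. Order its derivation so that no step contains more than $t$ nonterminals.
3. Query every step. Delete a rule whose application changes the answer from 1 to 0.

When $t=\lfloor\log K\rfloor$, we have $s=1$, and every hypothesis is a grammar-based model.

**Theorem 1.** *(a) For $1\le t\le\log K$, this algorithm succeeds using $t$-concept and equivalence queries, in time polynomial in $|V|$, $K$ and $|\Sigma|^{K/2^t}$.*

*(b) Let $\mathcal P$ be any distribution on strings in $W^{\le K}$ with at most $\mu$ occurrences of novel concepts. Given $(\mu+\lfloor\log K\rfloor)$-concept queries and $\lceil(|W|^3+\ln(1/\delta))/\epsilon\rceil$ unlabeled samples, a polynomial-time algorithm finds $\phi$ such that, with probability at least $1-\delta$, the augmented grammar $C_\phi$ has error at most $\epsilon$ on $\mathcal P$.*

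The proof is in Appendix A.2. Thus, a black box that handles enough novel concepts at once can be converted efficiently into a grammar-based model.

## 4 Lower Bounds

We now construct grammars for which fewer novel concepts do not suffice.

### 4.1 A Template for Hard Grammars

**Tree.** Let $\Sigma=\{0,1\}$ and $K=Nm$, where $N=2^h$ and $h\ge1$. A sentence consists of $N$ blocks of length $m$, indexed by $b\in\{0,1\}^h$. All parse trees have the same shape $T$. Its top is a complete binary tree of depth $h$, whose bottom nodes are the *block roots*.

Below each block root is a path. Each step along the path emits one letter at the left or right end of the remaining interval. After $m-2$ steps, the last node emits two letters, called the *marker*. The other $m-2$ letters are the block's *content*.

**Tests.** We fix satisfiable predicates $P_1,\dots,P_\ell$ on contents, computed by a layered nondeterministic automaton that reads the letters in the order they are emitted. Its first layer has one state, and every layer has at most $4\ell$ states. Its last layer is $[\ell]=\{1,\dots,\ell\}$, and state $i$ is reachable on content $u$ exactly when $P_i(u)$ holds. We delete states that lie on no path from the first layer to the last.

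**Core productions.** Each node $v$ of the top tree has one *core* nonterminal $U_v$, with $U_{\rm root}=S$. We include $U_v\to U_{v'}U_{v''}$ whenever $v',v''$ are its children in the top tree.

Each block has its own copy of the automaton, whose states are core nonterminals at the successive nodes of its path. The initial state is the nonterminal of the block root. A transition from $A$ to $B$ on letter $a$ gives $A\to aB$ or $A\to Ba$, according to $T$. Write $E_{b,i}$ for the final states of block $b$. Given a *secret* $\sigma=(\sigma_b)_b$ with $\sigma_b\subseteq[\ell]$, we include

$$E_{b,i}\to11\quad\text{for all }i,\qquad E_{b,i}\to00\quad\text{for }i\in\sigma_b.$$

Only the last productions depend on the secret.

**Mask productions.** A *pattern* $\tau$ assigns letters to a nonempty set of positions. We fix a set of patterns that includes, for each marker position, the pattern assigning 1 to that position alone.

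For each pattern $\tau$ and internal node $v$, we add a nonterminal $M_{\tau,v}$, with $M_{\tau,\rm root}=S$. It has a production for every choice of one allowed symbol at each child $v'$ of $v$. If $v'$ is a leaf, the allowed symbols are the letters compatible with $\tau$. Otherwise, $M_{\tau,v'}$ is allowed. In the latter case, if $\tau$ assigns no position below $v'$, all core nonterminals at $v'$ are allowed as well.

Call the resulting grammar $C_\sigma$. Every nonterminal is reachable and derives a terminal string, and every sentence has length $K$.

A string is *aligned* if it lists, from left to right, symbols belonging to nodes of $T$ whose spans partition $[K]$, with terminals at leaves. The string determines these nodes. A block is *intact* if all its positions carry terminals. The string *shows* $\tau$ if every position assigned by $\tau$ carries the prescribed terminal.

**Lemma 1.** *Without knowing $\sigma$, and in time polynomial in $|w|$ and the size of the template, one can classify each $w\in W^*$ as one of the following:*

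- *Public: the answer to $w$ is the same for all $\sigma$, and is computed by the procedure.*
- *Live: $w$ is aligned and shows no pattern. Its answer is 1 exactly when, for every intact block $b$, the content satisfies $P_i$ for some $i\in\sigma_b$.*

*A sentence in $\Sigma^K$ is public with answer 1 if it shows a pattern, and is live otherwise.*

The proof is in Appendix A.3.

### 4.2 The Hard Family

**Parameters.** Let $K=2^k$, and let $t\ge0$ and $\lambda$ be integers with

$$\lambda\ge\log K,\qquad K/2^t\ge10^5\lambda^3\log^6K.\tag{1}$$

Choose powers of two $\ell\in[74\lambda k^2,148\lambda k^2)$ and $m\in[\ell k^2,2\ell k^2)$, and let $N=2^h=K/m$. Since $2m\lambda\ell<4\cdot148^2\lambda^3k^6\le K/2^t$, we have

$$2^{h-t-1}\ge\lambda\ell.\tag{2}$$

We also have $h\le k-1$, $\ell\le K/8$ and $3N\le K$.

**Blocks.** Each block has the layout

$$r_1\ \ \pi\ \ r_2\ \ x\ \ r_3\ \ y\ \ \text{marker}\ \ r'_3\ \ r'_2\ \ r'_1.$$

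Each pair $(r_e,r'_e)$ is a *bracket*, with $15\lambda$ letters on either side. It is *matched* if $r'_e$ is the reverse of $r_e$. The strings $x,y$ are indicator vectors of subsets of $[\ell]$. The string $\pi$ is a table of *pointers* $\pi(i,j)\in[\ell]$ for $i\in[\ell]$ and $j\in[h]$, written in binary and followed by padding that is ignored. These fields fit, since

$$90\lambda+2\ell+2+\ell h\log\ell\le3\ell+\ell k(k-1)\le m.$$

We call the elements of $F_b=x_b\cap y_b$ the *defects* of block $b$.

**Tests and secret.** The predicate $P_i$ says that all three brackets are matched and $i\notin x\cap y$. The path emits the block from the outside in, alternating sides within each bracket. The automaton guesses $i$ and stores two bits: the pending bracket letter, and whether $i\in x$. Each $\sigma_b$ is an independent, uniformly random singleton.

**Patterns.** Let $b^j$ denote $b$ with bit $j$ flipped. In addition to the marker patterns, for all $b,j,i,i'$ we include

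$$i\in x_b,\qquad i\in y_b,\qquad\pi_b(i,j)=i',\qquad i'\notin x_{b^j},$$

and the same pattern with $y_{b^j}$ in place of $x_{b^j}$. Hence, in a string that shows no pattern, intact blocks $b$ and $b^j$ satisfy

$$i\in F_b\ \Longrightarrow\ \pi_b(i,j)\in F_{b^j}.\tag{3}$$

There are $2N+2Nh\ell^2\le2N+2K\ell$ patterns, so $|V|\le K(4\ell+2N+2K\ell)\le K^3$.

### 4.3 Theoretical Analysis

**Queries reveal little.** Define a *default answer* $d(w)$ that does not depend on $\sigma$. If $w$ is public, $d(w)$ is its answer. If $w$ is live, $d(w)=1$ exactly when every intact block has matched brackets and no defects.

**Lemma 2.** *If $w$ has at most $t$ occurrences of nonterminals, its answer differs from $d(w)$ with probability at most $2^{-\lambda}$ over $\sigma$.*

The proof is in Appendix A.4.

**The default language has no small grammar.** Let $L^\circ=\{z\in\Sigma^K:d(z)=1\}$.

**Lemma 3.** *No grammar $H$ with binary productions and at most $2^\lambda$ nonterminals has $L_K(H)=L^\circ$.*

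The proof is in Appendix A.5. Informally, the brackets force $H$ to process $\pi$, $x$ and $y$ separately, so it can rule out only $O(\lambda)$ of the $\ell$ possible single defects in a block. The pointers prevent it from dividing this work among the blocks.

**Main result.** Together, the two lemmas let a teacher give default answers for a very long time.

**Theorem 2.** *Let $K\ge2$ be a power of two, and let $t\ge0$ and $\lambda$ be integers satisfying (1). There are a distribution over grammars and a correct teacher with the following properties. The grammars share the alphabet $\{0,1\}$ and a set of at most $K^3$ nonterminals, none of them useless. Any randomized learner that makes at most $q$ queries, each a $t$-concept query or an equivalence query with at most $2^\lambda$ nonterminals, succeeds with probability at most $q2^{-\lambda}$.*

The proof is in Appendix A.6. The learner may know the distribution and use unlimited computation. It may also repeat each of its $t$ concepts freely, since a string with a repeated nonterminal is never aligned.

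For $t=1$, we can take $\lambda=\Theta(K^{1/3}/\log^2K)$. For $t\le\log K-10\log\log K$ and large $K$, we can take $\lambda=\lfloor(\log K)^{4/3}/47\rfloor$. Combining this with Theorem 1(a) locates the threshold.

**Corollary 1.** *Fix an alphabet with at least two letters, and let $K$ range over powers of two. Exact learning is possible in time polynomial in $|V|$ and $K$ if $t\ge\log K-\log\log K$. If $t\le\log K-10\log\log K$, no learner with polynomially many queries and polynomial-size hypotheses succeeds with probability $1/2$ on every target and teacher.*

**Approximate learning.** Dan et al. (2021) require only small error. With unlimited computation, polynomially many random examples suffice for that goal, so a superpolynomial lower bound must be computational.

**Theorem 3.** *Fix $0<\beta<1$. Suppose an algorithm uses labeled samples and $\lfloor(1-\beta)\log K\rfloor$-concept queries, and runs in time polynomial in $|W|$, $K$ and $1/\epsilon$. Suppose that, for every grammar and every distribution on $\Sigma^K$, it outputs a circuit with error at most $\epsilon$ with probability at least $2/3$. Then CNF formulas are PAC learnable in polynomial time with membership queries and circuit hypotheses.*

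The proof is in Appendix A.7. If one-way functions secure against polynomial-size circuits exist, membership queries do not help to predict CNF formulas (Angluin and Kharitonov, 1995). Such an algorithm would then learn CNF, and hence DNF, from random examples alone.

Lemma 1 of Dan et al. (2021) bounds the sentence error of a model $\phi$ by $K^3|V|^3$ times its error on the productions consulted during parsing. Theorem 3 therefore also applies to the task of obtaining the accurate $\phi$ that their main theorem assumes.

**Scope.** The restriction to fresh phrases matters. If $S$ occurs on no right-hand side, adding $S\to cA$ with $c$ fresh lets the learner ask what $A$ derives, and Angluin's algorithm applies. Also, our hard grammars are ambiguous and grow with $K$. The bounds do not imply that a small fixed grammar such as SCAN is hard to learn.

## 5 Conclusion

An accurate grammar is enough to handle novel concepts. We have shown when the converse holds efficiently. For exact learning with grammars as hypotheses, a black box must handle $\log K-\Theta(\log\log K)$ fresh typed phrases per sentence before a grammar can always be recovered from it. Below this threshold, our lower and upper bounds are exponential in roughly $(K/2^t)^{1/3}$ and $K/2^t$, respectively. We leave the correct power open.

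## A Proofs

### A.1 Preliminaries

**Fact 1** (Kaibel and Weltge, 2015). *Let $\mathcal A,\mathcal B$ be families of subsets of an $n$-element set, with $|a\cap b|\ne1$ for all $a\in\mathcal A$ and $b\in\mathcal B$. Then $\mathcal A\times\mathcal B$ contains at most $2^n$ disjoint pairs.*

We recall the induction, whose base case $n=0$ is immediate. Fix an element $e$. Let $\mathcal A_0$ consist of the members of $\mathcal A$ without $e$, and let $\mathcal A_1$ consist of the other members with $e$ removed. Define $\mathcal B_0,\mathcal B_1$ likewise. We must add up the numbers of disjoint pairs in $\mathcal A_0\times\mathcal B_0$, $\mathcal A_1\times\mathcal B_0$ and $\mathcal A_0\times\mathcal B_1$. No disjoint pair lies in both of the last two, since restoring $e$ would give an intersection of size one. The total is therefore at most the number of disjoint pairs in $(\mathcal A_0\cup\mathcal A_1)\times\mathcal B_0$ plus the number in $\mathcal A_0\times(\mathcal B_0\cup\mathcal B_1)$. Each is at most $2^{n-1}$ by induction.

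**Fact 2** (Lovász local lemma; see Alon and Spencer, 2016). *Suppose each of finitely many events has probability at most $p$ and is mutually independent of all but at most $\Delta$ of the others. If $\mathrm e\,p(\Delta+1)\le1$, then with positive probability none occurs.*

**Fact 3.** *In the template, let $h\ge t+1$, and let $w$ be aligned with at most $t$ nonterminals. For an intact block $b$, let $Q_j$ be the set of blocks whose index first differs from $b$ at bit $j$. Then, for some $j\le t+1$, every block of $Q_j$ is intact.*

Indeed, no nonterminal of $w$ lies on the path from the root to $b$. The sets $Q_1,\dots,Q_{t+1}$ belong to disjoint subtrees hanging off this path, so one of these subtrees contains no nonterminal of $w$.

### A.2 Proof of Theorem 1

In a derivation tree, call an internal node *lowest* if all its children are leaves. Suppose that every node has at most two internal children, and that there are $p\ge1$ lowest nodes. Then the derivation can be ordered so that at most $\lfloor\log p\rfloor+1$ nonterminals await expansion at any time.

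This follows by induction on the tree. If the root has at most one internal child, the claim is immediate from the inductive hypothesis. Otherwise, fully expand the child with fewer lowest nodes first. It has at most $p/2$ of them, which compensates for the one waiting sibling. Then expand the sibling.

**Part (a).** Call a candidate $A\to XY$ *sound* if $A\Rightarrow^*XY$ in $C^*$. The sound candidates generate every sentence of $L_K(C^*)$. To see this, take a parse tree and replace each maximal subtree with at most $s$ leaves by its yield. The root is not replaced, since $s<K$.

As long as no sound candidate has been deleted, every counterexample is thus generated by the hypothesis and rejected by $C^*$. The lowest nodes of its parse tree have disjoint spans, each longer than $s$. Hence $p\le K/(s+1)<2^t$, and Step 2 is possible.

The derivation starts with answer 1 and ends with answer 0, so Step 3 finds a rule. That rule is unsound, since sound rules take sentential forms of $C^*$ to sentential forms. Hence sound candidates are never deleted.

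There are at most $|V|(|V|+2|\Sigma|^s)^2$ candidates, which bounds the number of deletions. Binary form needs only one extra nonterminal for each terminal string of length between 2 and $s$. The time bound follows.

**Part (b).** Start with all binary productions, and label each sample by a query. While the hypothesis derives a negative sample, delete a production as in Step 3. The derivation tree has at most $K/2$ lowest nodes. Each query therefore has at most $\lfloor\log K\rfloor$ nonterminals awaiting expansion, and at most $\mu$ that remain in the sample.

No production of $R$ is deleted. After at most $|W|^3$ deletions, the hypothesis is consistent with all samples. With $n$ samples, the probability that some model with error above $\epsilon$ is consistent is at most $2^{|W|^3}\mathrm e^{-\epsilon n}\le\delta$. □

### A.3 Proof of Lemma 1

Every production replaces a symbol at a node of $T$ by symbols at its children. Thus, unaligned strings are public with answer 0. The string $S$ is public with answer 1. Let $w$ be any other aligned string.

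Let $\mathcal F_\tau$ be the set of aligned strings other than $S$ in which:

- every terminal is compatible with $\tau$; and
- every nonterminal is either some $M_{\tau,v}$, or a core nonterminal with no position assigned by $\tau$ below it.

Every member of $\mathcal F_\tau$ can be derived using mask productions alone. Conversely, $\mathcal F_\tau$ contains the right-hand sides of the root productions for $\tau$, and is closed under all productions, whatever the secret. Hence $\mathcal F_\tau$ is exactly the set of strings with a derivation starting with a production for $\tau$. If $w$ lies in some $\mathcal F_\tau$, we classify it as public with answer 1.

Otherwise, any derivation of $w$ uses only core productions. Such a derivation exists exactly when:

1. all nonterminals of $w$ are core nonterminals;
2. each block containing a nonterminal strictly below its root can be derived from that root; and
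3. each intact block can be derived from its root.

Condition 2 does not depend on $\sigma$, because a secret production would remove the only nonterminal in the block. If condition 1 or 2 fails, we classify $w$ as public with answer 0.

If both hold, we classify $w$ as live. It shows no pattern $\tau$, since it would otherwise lie in $\mathcal F_\tau$. In particular, each intact block has marker 00, so condition 3 is the condition stated in the lemma.

The classification requires only inspecting $w$ and simulating the automaton. Finally, a sentence in $\Sigma^K$ satisfies conditions 1 and 2, and lies in $\mathcal F_\tau$ exactly when it shows $\tau$. □

### A.4 Proof of Lemma 2

We may assume that $w$ is live. If an intact block has an unmatched bracket, the true and default answers are both 0. If all intact blocks have matched brackets and no defects, both are 1.

In the remaining case, some intact block $b$ has a defect, and $d(w)=0$. Take $Q_j$ from Fact 3. It is a connected subcube containing $b^j$, so by (3), every block in it has a defect. By (2), $|Q_j|=2^{h-j}\ge\lambda\ell$.

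The true answer is 1 only if the secret index of every block in $Q_j$ avoids that block's defects. This has probability at most $(1-1/\ell)^{\lambda\ell}\le2^{-\lambda}$. □

### A.5 Proof of Lemma 3

Suppose that $L_K(H)=L^\circ$. We construct a sentence of $L_K(H)$ that has defects and shows no pattern.

Draw a random sentence $z$, making the following choices independently in every block. Each bracket is uniform among matched brackets. The table $\pi$ is uniform, with zero padding. The pair $(x,y)$ is uniform among the $3^\ell$ disjoint pairs. The marker is 00. Every such $z$ shows no pattern and belongs to $L^\circ$.

**Step 1: Brackets force constituents.** Call $(A,I)$ a *constituent* of $z$ if some parse tree of $z$ in $H$ has a node with nonterminal label $A$ and span $I$. There are at most $2^\lambda K^2\le2^{3\lambda}$ possible pairs $(A,I)$. A bracket consists of $15\lambda$ pairs of mirror positions, and $I$ *splits* a pair if it contains exactly one of its positions.

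Fix all of $z$ except one bracket. Suppose that $(A,I)$ is a constituent for two values of this bracket. Exchanging the subtrees gives a sentence of $L_K(H)=L^\circ$. It shows no pattern, since patterns do not involve brackets, so its bracket is matched. The two values therefore agree on every pair split by $I$.

Thus, if $I$ splits at least $5\lambda$ pairs of a bracket, $(A,I)$ is a constituent with probability at most $2^{-5\lambda}$. There are $3N\le2^\lambda$ brackets. Except with probability $2^{-\lambda}$, no constituent splits $5\lambda$ or more pairs of any bracket.

Assume this holds, and fix a parse tree and a bracket. Descend from the root, always to a child containing at least half of the current node's positions in this bracket. Stop at the first node containing at most $10\lambda$ of them. It contains more than $5\lambda$, so it meets both sides of the bracket; otherwise it would split too many pairs. It contains neither side entirely, since each side has $15\lambda$ positions. Its span therefore starts inside the opening side and ends inside the closing side.

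**Step 2: Each block can be varied within a large product set.** Condition on the values of all brackets. A *frame* for block $b$ is a triple $((A_e,I_e))_{e=1,2,3}$ such that $I_e$ starts in $r_e$ and ends in $r'_e$. Each block has at most $2^{9\lambda}$ frames. The intervals are nested. Apart from brackets, padding and the marker, $I_1\setminus I_2$ contains exactly $\pi$, $I_2\setminus I_3$ contains exactly $x$, and $I_3$ contains exactly $y$.

A frame defines three sets:

- $\Pi$ consists of the tables $\pi$ for which $A_1\Rightarrow^*\alpha A_2\alpha'$, where $\alpha,\alpha'$ are the resulting letters of $I_1\setminus I_2$ to the left and right of $I_2$.
- $X$ consists of the sets $x$ for which the analogous derivation from $A_2$ to $A_3$ exists.
- $Y$ consists of the sets $y$ for which $A_3$ derives the resulting letters of $I_3$.

These sets depend only on the frame and the brackets. The *weight* of the frame is the probability that $(\pi_b,x_b,y_b)\in\Pi\times X\times Y$. By a union bound, the probability that some block lies in the product set of one of its frames of weight below $2^{-11\lambda}$ is at most

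$$N\cdot2^{9\lambda}\cdot2^{-11\lambda}\le2^{-\lambda}.$$

Since $2\cdot2^{-\lambda}<1$, some $z$ avoids both this event and the exceptional event of Step 1. Fix such a $z$ and one parse tree. Step 1 gives each block a frame consisting of nodes of this tree. The block lies in the corresponding set $\Pi_b\times X_b\times Y_b$, so the frame has weight at least $2^{-11\lambda}$.

The $3N$ fragments of the parse tree delimited by these nodes can be replaced independently. Hence, *choosing any element of $\Pi_b\times X_b\times Y_b$ for every $b$ gives a sentence of $L_K(H)$.*

**Step 3: Most defects and pointers are available.** The weight is the density of $\Pi_b$ times the fraction of all disjoint pairs that lie in $X_b\times Y_b$. Both factors are therefore at least $2^{-11\lambda}$.

Let $B_b$ be the set of indices $i$ for which no $(x,y)\in X_b\times Y_b$ has $x\cap y=\{i\}$. Fix any disjoint restrictions of $x$ and $y$ to $[\ell]\setminus B_b$. Their extensions in $X_b$ and $Y_b$ define two families of subsets of $B_b$ with no intersection of size one. By Fact 1, $X_b\times Y_b$ has at most $3^{\ell-|B_b|}2^{|B_b|}$ disjoint pairs. Thus $(2/3)^{|B_b|}\ge2^{-11\lambda}$, which gives

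$$|B_b|\le19\lambda.\tag{4}$$

Let $\Pi_{b,i}\subseteq[\ell]^h$ be the set of rows $\pi(i,\cdot)$ with $\pi\in\Pi_b$, and let $p_{b,i}$ be its density. Since $\Pi_b\subseteq\prod_i\Pi_{b,i}$, we have $\prod_ip_{b,i}\ge2^{-11\lambda}$. Therefore

$$\sum_{i=1}^{\ell}(1-p_{b,i})\le\sum_{i=1}^{\ell}\ln\frac1{p_{b,i}}\le11\lambda\ln2\le8\lambda.\tag{5}$$

**Step 4: The defects can be chosen consistently.** Choose $i_b\in[\ell]$ uniformly and independently for all blocks. Let $\mathcal E_b$ be the event that

$$i_b\in B_b\qquad\text{or}\qquad(i_{b^1},\dots,i_{b^h})\notin\Pi_{b,i_b}.$$

By (4) and (5), it has probability at most $27\lambda/\ell$. It is mutually independent of the events at Hamming distance greater than two, which leaves at most $h(h+1)/2\le k^2-1$ others. Since $27\mathrm e\lambda k^2\le74\lambda k^2\le\ell$, Fact 2 gives a choice for which no $\mathcal E_b$ occurs.

We can now select $(\pi_b,x_b,y_b)\in\Pi_b\times X_b\times Y_b$ in every block so that

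$$x_b\cap y_b=\{i_b\},\qquad\pi_b(i_b,j)=i_{b^j}\quad\text{for all }j\in[h].$$

By Step 2, the resulting sentence belongs to $L_K(H)$. Its markers are 00 and every defect points only to defects, so it shows no pattern. It is therefore live, and its defects make its default answer 0. This contradicts $L_K(H)=L^\circ$. □

### A.6 Proof of Theorem 2

Use the random grammar $C_\sigma$ of Section 4.2. For each permitted hypothesis $H$, let $z_H$ be the lexicographically first sentence on which $L_K(H)$ and $L^\circ$ differ. It exists by Lemma 3. The teacher returns $z_H$ whenever it is a true counterexample, and otherwise gives any correct response.

Fix the learner's random choices. Simulate it for up to $q$ queries, answering each concept query $w$ by $d(w)$ and each equivalence query $H$ by $z_H$. This gives a list of at most $q$ strings $w$ and $z_H$ that does not depend on $\sigma$.

By Lemma 2, with probability at least $1-q2^{-\lambda}$, the true and default answers agree on the whole list. In that case, every $z_H$ is a true counterexample. The real interaction then coincides with the simulation, and the learner never receives "yes". Averaging over its random choices completes the proof. □

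### A.7 Proof of Theorem 3

Let $\psi$ be an unknown CNF formula with $n$ variables and $J$ clauses. By repeating clauses, we may assume that $J$ is a power of two. Use the template with

$$m=n+2,\qquad t=\lceil\beta^{-1}\log(2Jm)\rceil,\qquad h=t+1+\log J.$$

Then $K=2^t\cdot2Jm$ is polynomial in $n$ and $J$. Also $\log K\le(1+\beta)t$, so $(1-\beta)\log K\le t$.

A block consists of an assignment $u\in\{0,1\}^n$ followed by the marker. The tests are the $2n$ literals; the automaton guesses a literal and checks it when its variable is read. The secret $\sigma_b$ is the set of literals in the clause numbered by the last $\log J$ bits of $b$. Besides the marker patterns, we include every pattern stating that a given variable is 0 in one given block and 1 in another. The template has polynomial size and does not depend on $\psi$ beyond $n$ and $J$.

We answer a $t$-concept query $w$ using Lemma 1. If $w$ is public, we compute its answer. If it is live with no intact block, its answer is 1. Otherwise, all intact blocks contain the same assignment $u$, since $w$ shows no pattern. By Fact 3, some $Q_j$ with $j\le t+1$ is entirely intact. The last $\log J$ bits take all values on $Q_j$, so every clause is tested. The answer is therefore $\psi(u)$, which takes one membership query.

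Finally, the sentence $(u00)^N$ has label $\psi(u)$. We convert random examples for $\psi$ by this map, run the assumed algorithm, and compose its output circuit with the same map. With probability at least $2/3$, the result has error at most $\epsilon$ for $\psi$. Repetition and validation on fresh examples raise the confidence as needed. □
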